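# ON THE EXACT WORST-CASE RATE OF THE GENERAL FIRST ORDER PRIMAL-DUAL ALGORITHM FOR TOTAL VARIATION DENOISING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the first order primal-dual algorithm for isotropic total variation denoising with forward differences on an $m\times n$ grid, $2\le m\le n$. The step sizes and the real extrapolation parameter are constant and satisfy the convergence condition of Wang and Han. Put $D=(m-1)(n-1)-\lfloor (m-1)/2\rfloor$ and $\alpha=1/(2^{D+1}-2)$. We prove that the largest primal and dual errors after $k$ steps, over all images and all starting points in a natural bounded set, have the exact orders $k^{-1/2-\alpha}$ and $k^{-\alpha}$, with constants depending on the grid and the parameters. One explicit image attains both orders. The proof rests on a Hölder error bound whose constant is independent of the image and whose exponent $2^{-D}$ is best possible on every grid. For the usual zero dual start and $n\ge3$, we prove the lower bounds with $\lfloor (n-1)/2\rfloor$ in place of $D$, using images that depend on $k$.

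## 1. Introduction

We study the saddle point form of the Rudin–Osher–Fatemi (ROF) model [11],

$$\min_{x\in\mathbb R^{m\times n}}\ \max_{y\in\mathcal Y}\ \Phi(x,y):=\frac\lambda2\|x-g\|^2-\langle y,Ax\rangle. \tag{1}$$

Here $g$ is a given image, $\lambda>0$, $A$ is the forward difference gradient, and $\mathcal Y$ is a product of Euclidean unit balls, one for each pixel. Transposing the image if necessary, we assume $2\le m\le n$.

Problem (1) is a standard application of the primal-dual algorithm of Chambolle and Pock [3]. Wang and Han [13] analyzed this algorithm for every extrapolation parameter $\tau\in\mathbb R$. The earlier work that bears on its rate for (1) falls into three groups.

1. *Global linear rates.* For a strongly convex primal function, [13] proves linear convergence in two situations. In the first, that function is smooth and unconstrained and $A$ has full row rank. In the second, a Lipschitz error bound holds, as it does for polyhedral problems. Model (1) is the first test problem of [13], and the plots there are read as evidence of linear convergence. However, the gradient does not have full row rank, and $\mathcal Y$ is not polyhedral.

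2. *Linear rates at nondegenerate solutions.* Under strict complementarity or related hypotheses, linear rates are known for primal-dual splitting [8], for ADMM in isotropic total variation compressed sensing [6], for Dykstra-type methods [15], and for conic programs [5, 7].

3. *Hölder error bounds.* A fixed system of convex quadratic or linear matrix inequalities has an error bound with exponent $2^{-d}$, where $d$ is its singularity degree [12, 14]. Such bounds give sublinear rates [1, 9]. Matching lower bounds for alternating projections were found in [10] for second-order cone examples of degree at most two. The constants in these error bounds depend on the system, which for (1) means on the image. The general theory also does not say which degrees a pixel grid permits.

Our purpose is to find exactly what replaces the linear rate of [13] for (1) when nothing is assumed about the image. Define

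$$D:=(m-1)(n-1)-\Big\lfloor\frac{m-1}2\Big\rfloor,\qquad q:=2^D,\qquad \alpha:=\frac1{2q-2}. \tag{2}$$

Under the parameter condition of [13], and for starting points in a natural bounded set, we prove

$$\|x^k-x^*\|\le Ck^{-1/2-\alpha},\qquad \|y^k-y^\infty\|\le Ck^{-\alpha},$$

where $(x^*,y^\infty)$ is the limit and **one constant $C$ serves for all images**. We then construct an image for which both orders are attained from an open set of starting points. Thus no choice of parameters satisfying that condition improves either exponent.

| Grid | $2\times2$ | $2\times3$ | $3\times3$ | $4\times4$ | $256\times256$ |
|---|---|---|---|---|---|
| $D$ | $1$ | $2$ | $3$ | $8$ | $64898$ |
| $\alpha$ | $1/2$ | $1/6$ | $1/14$ | $1/510$ | $1/(2^{64899}-2)$ |

Two ideas are borrowed. Our example realizes on the grid the classical chain $t_1^2\le0$, $t_l^2\le t_{l-1}$ from the theory of error bounds [12, 14]. Our upper bound freezes pixels in stages, as facial reduction does [2, 12]. The main new ingredients are a multiscale form of this procedure that is uniform in the data, and a counting argument along an antidiagonal of the grid. Together they show that a chain winding through the image row by row is exactly extremal.

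Section 2 fixes the notation, and Section 3 states the algorithm and its basic estimates. Section 4 proves the sharp error bound, from which Section 5 derives the exact rate. Section 6 treats prescribed starting points such as $(g,0)$, and Section 7 concludes.

## 2. Preliminaries

### 2.1. Notations and definitions

A *pixel* is a pair $p=(i,j)$ with $1\le i\le m$ and $1\le j\le n$. A *field* $y$ assigns to each pixel a vector $y_p=(y^{\rm h}_p,y^{\rm v}_p)$, subject to $y^{\rm h}_{in}=0$ and $y^{\rm v}_{mj}=0$. We write $|\cdot|$ for the Euclidean norm on $\mathbb R^2$ and $\|\cdot\|$ for other Euclidean or operator norms. Set

$$(Ax)_{ij}=(x_{i,j+1}-x_{ij},\ x_{i+1,j}-x_{ij}),\qquad \mathcal Y=\{y:\ |y_p|\le1\ \text{for all }p\},$$

where a difference that leaves the grid is replaced by zero. With $\sigma_p(y):=y_p^{\rm h}+y_p^{\rm v}$, we have

$$(A^\top y)_{ij}=y^{\rm h}_{i,j-1}+y^{\rm v}_{i-1,j}-\sigma_{ij}(y), \tag{3}$$

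where terms with an index $0$ vanish. Expanding a square gives

$$|y_p|=1,\quad |y_p+f_p|\le1\quad\Longrightarrow\quad \tfrac12|f_p|^2\le-\langle y_p,f_p\rangle. \tag{4}$$

Define

$$\hat x(y):=g+\lambda^{-1}A^\top y,\qquad F(y):=\frac\lambda2\|\hat x(y)\|^2,\qquad \mathcal F(\bar y):=\{y\in\mathcal Y:\ A^\top y=A^\top\bar y\}.$$

A point $u^*=(x^*,y^*)$ solves (1) exactly when $x^*=\hat x(y^*)$ and $-Ax^*$ lies in the normal cone $N_{\mathcal Y}(y^*)$. Equivalently, $y^*$ minimizes $F$ over $\mathcal Y$ and $x^*=\hat x(y^*)$. Hence $x^*$ is unique, and the solution set is $\mathcal U^*=\{x^*\}\times\mathcal Y^*$ with $\mathcal Y^*=\mathcal F(y^*)$. In particular,

$$g=-\lambda^{-1}A^\top\bar y,\quad \bar y\in\mathcal Y\quad\Longrightarrow\quad \mathcal U^*=\{0\}\times\mathcal F(\bar y). \tag{5}$$

The letters $C$ and $c$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $m,n,\lambda$ and the parameters of the algorithm. They never depend on $g$ or $k$.

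### 2.2. Stream functions and their properties

Let $\Omega=\{1,\dots,m-1\}\times\{1,\dots,n-1\}$ be the set of pixels at which a field has two free components. Extend each $\psi\in\mathbb R^\Omega$ by zero to $\mathbb Z^2$, and define the field

$$(S\psi)_{ij}:=(\psi_{ij}-\psi_{i-1,j},\ \psi_{i,j-1}-\psi_{ij}),\qquad\text{so that}\quad \sigma_{ij}(S\psi)=\psi_{i,j-1}-\psi_{i-1,j}. \tag{6}$$

We will use the following fact: in finite dimensions, a linear map that vanishes on the kernel of a seminorm is bounded by a multiple of that seminorm.

**Lemma 2.1.** *The map $S$ is a bijection from $\mathbb R^\Omega$ onto $\ker A^\top$. Its pseudoinverse $S^+$ satisfies $\|f-SS^+f\|\le C\|A^\top f\|$ for every field $f$, with $C=C(m,n)$.*

*Proof.* Substituting (6) into (3) gives $A^\top S=0$. The first components in (6) determine $\psi$ row by row, so $S$ is injective. The space of fields has dimension $2mn-m-n$, and $A$ has rank $mn-1$. Thus $\dim\ker A^\top=|\Omega|$, and $S$ is onto $\ker A^\top$. The estimate follows from the fact above. ∎

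## 3. The general primal-dual algorithm

For (1), the algorithm of [3, 13] takes the following form, where $P_{\mathcal Y}$ is the projection onto $\mathcal Y$.

> **Algorithm 1.** Given $u^0=(x^0,y^0)$, compute for $k=0,1,\dots$
> $$x^{k+1}=\frac{rx^k+\lambda g+A^\top y^k}{r+\lambda},\qquad \bar x^k=x^{k+1}+\tau(x^{k+1}-x^k),\qquad y^{k+1}=P_{\mathcal Y}\big(y^k-s^{-1}A\bar x^k\big).$$

**Assumption 1.** The parameters $r,s>0$ and $\tau\in\mathbb R$ satisfy
$$r\big(s-2\lambda^{-1}(1-\tau)^2\|A\|^2\big)>\tau^2\|A\|^2.$$

This is the condition of [13]. For $\tau=1$ it is the condition $rs>\|A\|^2$ of [3]. It makes both of the matrices

$$M=\begin{pmatrix}rI&\tau A^\top\\ \tau A&sI\end{pmatrix},\qquad H=M-\begin{pmatrix}0&0\\0&2\lambda^{-1}(1-\tau)^2\|A\|^2I\end{pmatrix}$$

positive definite. We write $\|u\|_M^2=\langle u,Mu\rangle$, and similarly for $H$.

We call a point $(x,y)$ *admissible* if $y\in\mathcal Y$ and $\|x-\hat x(y)\|\le1$. The usual start $(g,0)$ is admissible. Replacing the radius $1$ by another positive number changes only the constants below. Since $\mathcal Y$ is bounded, admissible points lie within distance $C$ of $\mathcal U^*$.

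**Remark 1.** For (1), the linearized algorithm of [13, Section 6] is Algorithm 1 with $r-\lambda$ in place of $r$. Our results therefore cover it as well.

Write $\Delta u^k=(\Delta x^k,\Delta y^k):=u^{k+1}-u^k$ and $R_k:=\min_{u^*\in\mathcal U^*}\|u^k-u^*\|_M$. The primal step says that

$$\hat x(y^k)=x^k+\omega\Delta x^k,\qquad \omega:=1+r/\lambda. \tag{7}$$

The two steps together say that, for some $\nu^{k+1}\in N_{\mathcal Y}(y^{k+1})$,

$$-Q\Delta u^k=\mathcal G(u^{k+1})+\begin{pmatrix}0\\ \nu^{k+1}\end{pmatrix},\quad Q:=\begin{pmatrix}rI&A^\top\\ \tau A&sI\end{pmatrix},\quad \mathcal G(u):=\begin{pmatrix}\lambda(x-g)-A^\top y\\ Ax\end{pmatrix}. \tag{8}$$

The first lemma adapts [13, Theorem 4.4] to two runs with different images.

**Lemma 3.1.** *Suppose Assumption 1 holds. Let $\{u^k\}$ and $\{\tilde u^k\}$ be generated by Algorithm 1 for the images $g$ and $\tilde g$, and put $\zeta^k=(\xi^k,\eta^k):=u^k-\tilde u^k$. Then*

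$$\|\zeta^{k+1}\|_M^2\le\|\zeta^k\|_M^2-\|\zeta^k-\zeta^{k+1}\|_H^2-\lambda\|\xi^{k+1}\|^2+2\lambda\|g-\tilde g\|^2. \tag{9}$$

*Moreover, every $u^*\in\mathcal U^*$ satisfies*

$$\|u^{k+1}-u^*\|_M^2\le\|u^k-u^*\|_M^2-\|\Delta u^k\|_H^2-\lambda\|x^{k+1}-x^*\|^2-2\langle Ax^*,y^{k+1}-y^*\rangle, \tag{10}$$

*and the last inner product is nonnegative.*

*Proof.* Subtract the two instances of (8) and pair the result with $\zeta^{k+1}$. With $b:=\langle\eta^{k+1},\nu^{k+1}-\tilde\nu^{k+1}\rangle\ge0$, this gives

$$\langle\zeta^{k+1},Q(\zeta^k-\zeta^{k+1})\rangle=\lambda\|\xi^{k+1}\|^2-\lambda\langle\xi^{k+1},g-\tilde g\rangle+b\ge\frac{3\lambda}4\|\xi^{k+1}\|^2-\lambda\|g-\tilde g\|^2+b.$$

The left side equals

$$\tfrac12\big(\|\zeta^k\|_M^2-\|\zeta^{k+1}\|_M^2-\|\zeta^k-\zeta^{k+1}\|_M^2\big)+(1-\tau)\langle\xi^{k+1},A^\top(\eta^k-\eta^{k+1})\rangle.$$

Its last term is at most $\frac\lambda4\|\xi^{k+1}\|^2+\lambda^{-1}(1-\tau)^2\|A\|^2\|\eta^k-\eta^{k+1}\|^2$. This proves (9) with an extra term $-2b$ on the right.

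For (10), take $\tilde g=g$ and $\tilde u^k\equiv u^*$. Then $\tilde\nu^{k+1}=-Ax^*$, so $b\ge\langle Ax^*,y^{k+1}-y^*\rangle\ge0$. ∎

In particular, $R_k$ is nonincreasing. The next lemma bounds the last iterate by the familiar device of a sequence that is both monotone and summable (see [4]).

**Lemma 3.2.** *Suppose Assumption 1 holds. For all $k\ge0$ and $N\ge1$,*

$$\|x^{k+N}-x^*\|+\|\hat x(y^{k+N})-x^*\|\le\frac{CR_k}{\sqrt N},\qquad \|\Delta u^{k+N}\|\le\frac{CR_k}N. \tag{11}$$

*Proof.* Applying (9) to the sequence and its shift gives

$$\|\Delta u^{j+1}\|_M^2\le\|\Delta u^j\|_M^2-\lambda\|\Delta x^{j+1}\|^2. \tag{12}$$

Let $j\ge1$. Since $y^j\in\mathcal Y$, the projection step gives $\langle A\bar x^j,\Delta y^j\rangle\le-s\|\Delta y^j\|^2$. By (7), $\hat x(y^{j+1})-\bar x^j=\omega\Delta x^{j+1}-\tau\Delta x^j$. Convexity of $F$ and Young's inequality now yield a constant $C_1$ with

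$$F(y^{j+1})-F(y^j)\le\langle A\hat x(y^{j+1}),\Delta y^j\rangle\le-\frac s2\|\Delta y^j\|^2+C_1\big(\|\Delta x^j\|^2+\|\Delta x^{j+1}\|^2\big).$$

Choose $u^*\in\mathcal U^*$ with $\|u^k-u^*\|_M=R_k$, and put

$$E_j:=F(y^j)-F(y^*)+\frac{C_1+1}\lambda\big(\|\Delta u^{j-1}\|_M^2+\|\Delta u^j\|_M^2\big)\ge0.$$

By (12),

$$E_{j+1}\le E_j-c\|\Delta u^j\|_M^2. \tag{13}$$

We also have

$$F(y^j)-F(y^*)=\langle Ax^*,y^j-y^*\rangle+\frac\lambda2\|\hat x(y^j)-x^*\|^2.$$

Using (7) and summing (10), we get $\sum_{j>k}E_j\le CR_k^2$. Since $E_j$ is nonincreasing, $E_{k+N}\le CR_k^2/N$. This and (7) prove the first estimate.

For the second, sum (13) over $k+\lceil N/2\rceil\le j\le k+N$. There are at least $N/2$ terms, and $\|\Delta u^j\|_M$ is nonincreasing. Hence $N\|\Delta u^{k+N}\|_M^2\le CE_{k+\lceil N/2\rceil}\le CR_k^2/N$. ∎

## 4. Error bound analysis

In the lemmas and the theorem of this section, all constants depend only on $m$ and $n$.

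### 4.1. An error bound that is uniform in the image

We single out a corner of $\Omega$ and the antidiagonal next to it:

$$T:=\{(i,j)\in\Omega:\ i+j<m\},\qquad \Gamma:=\{(i,j)\in\Omega:\ i+j=m\}.$$

Since $m\le n$, we have $|\Gamma|=m-1$. Let $\pi\psi$ be the restriction of $\psi$ to $T$. Formula (6) gives the following locality property.

**(L)** If $p\in T$, then $(S\psi)_p$ depends only on $\pi\psi$. If $p\in\Gamma$, then $\sigma_p(S\psi)$ depends only on $\pi\psi$.

For a set $I$ of pixels, define

$$V(I):=\{\psi:\ (S\psi)_p=0\text{ for all }p\in I\},\qquad [f]_I:=\max\Big\{\|A^\top f\|,\ \max_{p\in I}|f_p|\Big\}.$$

The seminorm $[\,\cdot\,]_I$ has kernel $SV(I)$.

**Lemma 4.1.** *There are a constant $\kappa\ge1$ and linear maps $\Pi_I$ from the space of fields to $SV(I)$ such that, for all $f$, $I$ and $J$:*

*(a) $\|f-\Pi_If\|\le\kappa[f]_I$.*

*(b) If $\pi V(J)=\pi V(I)$, then $|(f-\Pi_If)_p|\le\kappa[f]_J$ for $p\in T$, and $|\sigma_p(f-\Pi_If)|\le\kappa[f]_J$ for $p\in\Gamma$.*

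*Proof.* Choose a complement of $V(I)\cap\ker\pi$ in $\ker\pi$, and extend it to a complement of $V(I)$ in $\mathbb R^\Omega$. Let $B_I$ be the projection onto $V(I)$ along the latter. Then $\pi B_I\psi=\pi\psi$ whenever $\psi\in V(I)+\ker\pi$. Put $\Pi_I=SB_IS^+$.

The map $f\mapsto f-\Pi_If$ vanishes on $SV(I)$, which gives (a). Under the hypothesis of (b), we have $V(J)\subset V(I)+\ker\pi$. By (L), the linear maps in (b) then vanish on $SV(J)$, which gives (b). There are finitely many pairs $(I,J)$, so one $\kappa$ suffices. ∎

The next lemma is the source of the number $D$.

**Lemma 4.2.** *Let $p_0,\dots,p_L$ be distinct points of $\Omega$, and let $\rho_0,\dots,\rho_L$ be nonnegative integers with sum at most $|T|$. Suppose that:*

*(i) $\rho_l\ge1$ whenever $p_l\in T$.*

*(ii) $\rho_{l-1}\ge1$ whenever $l\ge1$ and either $p_l\in T$, or $p_l\in\Gamma$ and $\rho_l=0$.*

*Then $L+1\le D$.*

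*Proof.* Let

$$\mathcal P=\{l:\ p_l\notin T,\ \rho_l\ge1\},\qquad \mathcal Z=\{l:\ p_l\in\Gamma,\ \rho_l=0\}.$$

Take $l<l'$ in $\mathcal Z$, and let $j$ be the largest index below $l'$ with $p_j\notin T$. Then $j\ge l$. Condition (ii) applies to $j+1$ and gives $\rho_j\ge1$. Hence $j\in\mathcal P$ and $l<j<l'$. It follows that $|\mathcal Z|\le|\mathcal P|+1$. The number $n_\Gamma$ of indices with $p_l\in\Gamma$ is therefore at most $|\mathcal Z|+|\mathcal P|\le2|\mathcal P|+1$.

By (i) and the bound on $\sum\rho_l$, at most $|T|-|\mathcal P|$ of the points lie in $T$. So the number $W$ of unused points of $\Omega$ is at least $|\mathcal P|+(m-1-n_\Gamma)$, where both summands are nonnegative. Consequently,

$$2W\ge2|\mathcal P|+(m-1-n_\Gamma)\ge m-2.$$

Thus $W\ge\lfloor(m-1)/2\rfloor$, and $L+1=|\Omega|-W\le D$. ∎

**Theorem 4.3.** *There is $C=C(m,n)$ such that*

$$\operatorname{dist}(y,\mathcal F(\bar y))\le C\|A^\top(y-\bar y)\|^{1/q}\qquad\text{for all }y,\bar y\in\mathcal Y. \tag{14}$$

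*Proof.* Let $y'$ be the point of $\mathcal F(\bar y)$ nearest to $y$. Put $f=y-y'$ and $\varepsilon=\|A^\top f\|$. The case $\varepsilon=0$ is trivial. Since $\mathcal Y$ is bounded, we may assume that $\varepsilon>0$ is below a threshold depending only on $m,n$.

*Step 1: choice of scales.* Put $K=2\kappa$. For any $z>0$, one of the $mn+1$ disjoint intervals $(K^iz,K^{i+1}z]$, $0\le i\le mn$, contains none of the numbers $|f_p|$. We can therefore choose $\delta_0,\dots,\delta_{D+1}$ with

$$\varepsilon\le\delta_0\le K^{mn}\varepsilon,\qquad \sqrt{K\delta_l}\le\delta_{l+1}\le K^{mn}\sqrt{K\delta_l},$$

such that no $|f_p|$ lies in any of the intervals $(\delta_l,K\delta_l]$. Then $\delta_l\le C\varepsilon^{2^{-l}}$. For small $\varepsilon$, all the $\delta_l$ are at most $1$, and hence they increase with $l$.

Set $I_l=\{p:|f_p|\le\delta_l\}$ and $w^l=\Pi_{I_l}f$. The sets $I_l$ increase, $[f]_{I_l}\le\delta_l$, and $\|f-w^l\|\le\kappa\delta_l$. It suffices to prove $\|f\|\le\kappa\delta_D$. Suppose instead that $\|f\|>\kappa\delta_D$.

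*Step 2: a blocking pixel at each scale.* Fix $0\le l\le D$. Since $\|f-w^l\|<\|f\|$, we have $\langle f,w^l\rangle>0$. For all small $\theta>0$, the point $y'+\theta w^l$ is thus closer to $y$ than $y'$ is. As $A^\top w^l=0$, this point cannot lie in $\mathcal Y$. Hence some pixel $p=p_l$ satisfies

$$|y'_p|=1,\qquad w^l_p\ne0,\qquad \langle y'_p,w^l_p\rangle\ge0.$$

Because $w^l$ vanishes on $I_l$, we have $p\notin I_l$. The choice of scales then gives

$$|f_p|>K\delta_l>|f_p-w^l_p|. \tag{15}$$

By (4),

$$\tfrac12|f_p|^2\le-\langle y'_p,f_p\rangle\le|f_p-\theta w^l_p|\qquad\text{for every }\theta\ge0. \tag{16}$$

Taking $\theta=1$ gives $|f_p|^2\le K\delta_l\le\delta_{l+1}^2$. Thus $p_l\in I_{l+1}\setminus I_l$, and $p_0,\dots,p_D$ are distinct.

They all lie in $\Omega$. Indeed, outside $\Omega$ a field has at most one free component. There we would have $-\langle y'_p,f_p\rangle=|f_p|$, and (16) would contradict (15).

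*Step 3: counting.* Put

$$\rho_l=\dim\pi V(I_l)-\dim\pi V(I_{l+1}),\qquad 0\le l\le D.$$

These integers are nonnegative and sum to at most $|T|$. We check the hypotheses of Lemma 4.2, writing $p=p_l$.

If $p\in T$, the map $\psi\mapsto(S\psi)_p$ depends only on $\pi\psi$. It vanishes on $V(I_{l+1})$ but not on $V(I_l)$, since $w^l_p\ne0$. This proves (i).

For (ii), suppose that $l\ge1$ and $\rho_{l-1}=0$. Then Lemma 4.1(b) applies with $I=I_l$ and $J=I_{l-1}$.

- If $p\in T$, it gives $|f_p-w^l_p|\le\kappa\delta_{l-1}$.
- If $p\in\Gamma$ and $\rho_l=0$, the functional $\sigma_p(S\psi)$ vanishes on $V(I_{l+1})$, and by (L) also on $V(I_l)$. So $w^l_p$ is a nonzero multiple of $(1,-1)$. By (15), $\langle f_p,w^l_p\rangle>0$. The orthogonal projection of $f_p$ onto $\mathbb R(1,-1)$ is therefore $\theta w^l_p$ with $\theta>0$, and
$$|f_p-\theta w^l_p|=\frac{|\sigma_p(f)|}{\sqrt2}=\frac{|\sigma_p(f-w^l)|}{\sqrt2}\le\kappa\delta_{l-1}.$$

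In both cases (16) gives $|f_p|^2\le K\delta_{l-1}\le\delta_l^2$, contrary to (15). This proves (ii).

Lemma 4.2 now gives $D+1\le D$, a contradiction. ∎

### 4.2. An extremal image

Define a field $y^\star$ as follows, where $1\le i\le m-1$:

$$y^\star_{ij}=\begin{cases}(1,1)/\sqrt2,& i\text{ odd},\ j=1,\\ -(1,1)/\sqrt2,& i\text{ odd},\ 2\le j\le n-1,\\ (-1,0),& i\text{ even},\ 2\le j\le n-2,\\ (1,0),& i\text{ even},\ j=n-1,\\ (0,-1),& i\text{ even},\ j=n.\end{cases}$$

Set $y^\star_p=0$ at all other pixels. Our image is $g^\star:=-\lambda^{-1}A^\top y^\star$.

**Lemma 4.4.** *There is a field $e$ with $\|e\|=2$ such that:*

*(a) Every $y\in\mathcal Y$ satisfies, with $\varepsilon=\|A^\top(y-y^\star)\|$,*
$$\|y-y^\star\|\le C\varepsilon^{1/q},\qquad \operatorname{dist}(y-y^\star,\mathbb Re)\le C\varepsilon^{2/q}.$$

*(b) For each $0<t\le1/8$ there is $y(t)\in\mathcal Y$ with*
$$\|y(t)-y^\star-te\|\le Ct^2,\qquad \|A^\top(y(t)-y^\star)\|\le Ct^q.$$

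*Proof.* Traverse the rows of $\Omega$ in increasing order. In an odd row, list $(i,1),\dots,(i,n-1)$. In an even row, skip $(i,n-1)$ and list $(i,n-2),\dots,(i,1)$. This produces exactly $D$ points $z_1,\dots,z_D$. Put $z_0=(0,1)$. Let $p_l=z_l$ in odd rows and $p_l=z_l+(0,1)$ in even rows.

By (6), $(S\psi)_{p_l}$ involves the values of $\psi$ at $z_l$, at $z_{l-1}$, and at a third point $o_l$:

| Row $i$ | $p_l$ | $z_l$ | $z_{l-1}$ | $o_l$ |
|---|---|---|---|---|
| odd | $(i,1)$ | $(i,1)$ | $(i-1,1)$ | $(i,0)$ |
| odd | $(i,j)$, $j\ge2$ | $(i,j)$ | $(i,j-1)$ | $(i-1,j)$ |
| even | $(i,n-1)$ | $(i,n-2)$ | $(i-1,n-1)$ | $(i,n-1)$ |
| even | $(i,j)$, $j\le n-2$ | $(i,j-1)$ | $(i,j)$ | $(i-1,j)$ |

Thus $o_l$ lies outside $\Omega$, or is a skipped point, or equals $z_{l'}$ for some $l'\le l-2$. In all four cases,

$$\langle y^\star_{p_l},(S\psi)_{p_l}\rangle=\gamma_l(\psi_{o_l}-\psi_{z_{l-1}}),\qquad \gamma_l\in\{1,1/\sqrt2\}. \tag{17}$$

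Let $e$ be the image under $S$ of the indicator of $z_D$. It has four nonzero entries, each equal to $\pm1$.

(a) Put $f=y-y^\star$ and $\psi=S^+f$, and note that $\varepsilon\le C$. By Lemma 2.1, (4) and (17),

$$\tfrac12|f_{p_l}|^2\le\gamma_l(\psi_{z_{l-1}}-\psi_{o_l})+C\varepsilon. \tag{18}$$

Starting from $\psi_{z_0}=0$, we show by induction that

$$|\psi_{o_l}|\le C\varepsilon^{2^{-(l-1)}},\qquad |\psi_{z_l}|\le C\varepsilon^{2^{-l}}.$$

Except in the third case of the table, the first bound is trivial or follows from an earlier step. In the third case, the constraint at pixel $(i,n)$ gives $f^{\rm v}_{in}\ge0$, so $\psi_{o_l}\ge-C\varepsilon$. Also, (18) gives $\psi_{o_l}\le\psi_{z_{l-1}}+C\varepsilon$. So the first bound holds in this case too.

Now (18) gives $|f_{p_l}|\le C\varepsilon^{2^{-l}}$. Since

$$|\psi_{z_l}-\psi_{z_{l-1}}|\le\sqrt2\,|(S\psi)_{p_l}|\le\sqrt2\,|f_{p_l}|+C\varepsilon,$$

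the second bound follows. Hence $|\psi_{z_D}|\le C\varepsilon^{1/q}$, and all other entries of $\psi$ have modulus at most $C\varepsilon^{2/q}$. Together with Lemma 2.1, this proves (a).

(b) Put $t_l=\frac14(4t)^{2^{D-l}}$ for $0\le l\le D$. Then $t_D=t$ and $t_{l-1}=4t_l^2\le t_l/2$. Set $\psi_{z_l}=t_l$ for $l\ge1$, and $\psi=0$ at the skipped points. Obtain $y(t)$ from $y^\star+S\psi$ by subtracting $t_0y^\star_{11}$ at pixel $(1,1)$. Both estimates in (b) are immediate, and it remains to check that $y(t)\in\mathcal Y$.

At pixel $(1,1)$, the squared norm is $(1-t_0)^2+t_0/2\le1$. For $l\ge2$, the three values of $\psi$ used at $p_l$ lie in $[0,t_l]$, and $\psi_{o_l}\le t_{l-1}/2$. By (17),

$$|y(t)_{p_l}|^2\le1-t_{l-1}/\sqrt2+2t_l^2\le1.$$

At the pixels $(i,n)$ with $i$ even, $y(t)$ agrees with $y^\star$. At every remaining pixel, $y^\star_p=0$ and $|y(t)_p|\le\sqrt2\,t<1$. ∎

**Remark 2.** Part (a) gives $\mathcal F(y^\star)=\{y^\star\}$. Part (b) then shows that the exponent in (14) cannot be increased on any grid. Moreover, $A^\top y^*$ is the projection of $-\lambda g$ onto $A^\top\mathcal Y$, so it is Lipschitz in $g$. Hence the dual solution set of (1) is a Hölder function of the image in the Hausdorff distance, and the best exponent is exactly $2^{-D}$.

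## 5. Convergence rate

We will use the identity $q\alpha=\frac12+\alpha$ repeatedly.

### 5.1. The upper bound for all images

**Theorem 5.1.** *Suppose Assumption 1 holds. There is $C=C(m,n,\lambda,r,s,\tau)$ with the following property. For every image and every admissible $u^0$, Algorithm 1 converges to a solution $(x^*,y^\infty)$, and for all $k\ge1$,*

$$\|x^k-x^*\|\le Ck^{-1/2-\alpha},\qquad \|y^k-y^\infty\|\le Ck^{-\alpha},\qquad \|\Delta u^k\|\le Ck^{-1-\alpha}. \tag{19}$$

*Proof.* We have $R_k\le R_0\le C$ and $A^\top(y-y^*)=\lambda(\hat x(y)-x^*)$. Theorem 4.3 and Lemma 3.2 therefore give

$$R_{2k}\le C\big(\|x^{2k}-x^*\|+\|\hat x(y^{2k})-x^*\|^{1/q}\big)\le C\big(R_k/\sqrt k\big)^{1/q}.$$

Thus the numbers $b_j=2^{j\alpha}R_{2^j}$ satisfy $b_{j+1}\le Cb_j^{1/q}$. Since $q\ge2$ and $b_0\le C$, they are uniformly bounded. Monotonicity of $R_k$ gives $R_k\le C(k+1)^{-\alpha}$ for all $k\ge0$.

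By (10), $\|u^j-u^k\|_M\le2R_k$ for $j\ge k$. This proves convergence to a solution and the second estimate. The other two follow from (11), with $(\lfloor k/2\rfloor,\lceil k/2\rceil)$ in place of $(k,N)$. ∎

### 5.2. The matching lower bound

**Theorem 5.2.** *Suppose Assumption 1 holds, and let $g=g^\star$. Then (1) has the unique solution $(x^*,y^*)=(0,y^\star)$. There is a nonempty open set of admissible starting points from which, for all sufficiently large $k$,*

$$\|x^k-x^*\|\ge ck^{-1/2-\alpha},\qquad \|y^k-y^*\|\ge ck^{-\alpha}. \tag{20}$$

*Proof.* Uniqueness follows from (5) and Lemma 4.4(a). By (5), the point $u(t):=(0,y(t))$ solves (1) for the image $-\lambda^{-1}A^\top y(t)$, which lies within $Ct^q$ of $g^\star$. Applying (9) to the constant sequence $u(t)$ gives

$$\|u^{k+j}-u(t)\|_M^2\le\|u^k-u(t)\|_M^2+Cjt^{2q}. \tag{21}$$

Call $u^k$ *$t$-close* if $\|u^k-u(t)\|_M<\theta t$. We will fix first $\theta\in(0,1)$ and then $t_*\in(0,1/12]$, both sufficiently small.

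*Step 1: closeness reproduces itself.* Let $u^k$ be $t$-close with $t\le t_*$, and put $N=\lceil\theta^2t^{2-2q}\rceil$. For small $t_*$, we have $N\le2\theta^2t^{2-2q}$. Then (21) gives $\|y^{k+j}-y(t)\|\le C_2\theta t$ for $0\le j\le N$, with $C_2$ independent of $\theta$. Fix $\theta$ so that $C_2\theta\le1/2$. For small $t_*$, Lemma 4.4(b) and $\|e\|=2$ yield

$$\|y^{k+j}-y^\star-te\|\le t,\qquad \|y^{k+j}-y^\star\|\ge t\qquad(0\le j\le N). \tag{22}$$

Let $t'e$ be the projection of $y^{k+N}-y^\star$ onto $\mathbb Re$. By (22), $t/2\le t'\le3t/2$. Since $R_k\le Ct$, Lemma 3.2 gives

$$\|x^{k+N}\|+\|A^\top(y^{k+N}-y^\star)\|\le Ct/\sqrt N\le Ct^q.$$

By Lemma 4.4(a), $\|y^{k+N}-y^\star-t'e\|\le Ct^2$. Lemma 4.4(b) then gives $\|u^{k+N}-u(t')\|_M\le Ct^2$, which is less than $\theta t'$ if $t_*$ is small. So $u^{k+N}$ is $t'$-close.

*Step 2: iteration.* Let $u^0$ be $t^{(0)}$-close, with $y^0$ in the interior of $\mathcal Y$. Such points form a nonempty open set, and they are admissible if $t^{(0)}$ is small. At every application of Step 1,

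$$2t'\le\|y^{k+N}-y^\star\|\le CR_0\le Ct^{(0)}.$$

For small $t^{(0)}$ we therefore always have $t'\le t_*$, and Step 1 can be repeated indefinitely. We obtain times $0=k_0<k_1<\cdots$ and numbers $t^{(i)}$ such that $u^{k_i}$ is $t^{(i)}$-close and $t^{(i)}\ge t^{(i-1)}/2$.

If $i\ge1$ and $k_i\le k\le k_{i+1}$, then

$$k\ge k_i-k_{i-1}\ge\theta^2\big(t^{(i-1)}\big)^{2-2q}\ge\theta^2\big(2t^{(i)}\big)^{2-2q}.$$

By (22), $\|y^k-y^\star\|\ge t^{(i)}\ge ck^{-\alpha}$.

*Step 3: the primal error.* Lemma 4.4(a) gives

$$\|\hat x(y^k)\|\ge c\|y^k-y^\star\|^q\ge ck^{-1/2-\alpha}.$$

By (7) and (19), $\|x^k-\hat x(y^k)\|\le Ck^{-1-\alpha}$, which is of smaller order. This proves (20). ∎

We can now identify the sharp form of the error bound assumed in [13, Assumption 2]. Let $\mathcal U=\mathbb R^{m\times n}\times\mathcal Y$, and let $\mathcal E(u)=u-P_{\mathcal U}(u-\mathcal G(u))$ be the projection residual.

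**Corollary 5.3.** *There is $C=C(m,n,\lambda)$ such that, for every image and every admissible $u$,*

$$\operatorname{dist}(u,\mathcal U^*)\le C\|\mathcal E(u)\|^{1/(2q-1)}.$$

*For $g=g^\star$, no larger exponent is valid in any neighborhood of the solution. In particular, the error bound assumed in [13] fails for $g^\star$ on every grid with $2\le m\le n$.*

*Proof.* Let $u^*$ be the solution nearest to $u$, and put $\delta=\|u-u^*\|$ and $\mathcal E=\mathcal E(u)$. Then $\|\mathcal E\|\le C\delta\le C$. We have $\mathcal E-\mathcal G(u)\in N_{\mathcal U}(u-\mathcal E)$ and $-\mathcal G(u^*)\in N_{\mathcal U}(u^*)$. Monotonicity of the normal cone gives

$$\lambda\|x-x^*\|^2=\langle\mathcal G(u)-\mathcal G(u^*),u-u^*\rangle\le\langle\mathcal E,\ u-u^*+\mathcal G(u)-\mathcal G(u^*)\rangle\le C\delta\|\mathcal E\|.$$

Also $\lambda\|x-\hat x(y)\|\le\|\mathcal E\|$, so $\|\hat x(y)-x^*\|^2\le C\delta\|\mathcal E\|$. Theorem 4.3 now gives $\delta\le C(\delta\|\mathcal E\|)^{1/(2q)}$, which is the stated bound.

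Along a sequence from Theorem 5.2, (8) and (19) give $\|\mathcal E(u^{k+1})\|\le\|Q\Delta u^k\|\le Ck^{-1-\alpha}$. The distance to the solution is at least $ck^{-\alpha}$ for large $k$. Since $\alpha/(1+\alpha)=1/(2q-1)$, the exponent is optimal. ∎

## 6. Convergence rate under a prescribed initialization

In Theorem 5.2 we chose the starting point. We now let it be prescribed by a rule, such as $u^0(g)=(g,0)$. The idea is to construct two nearly equal images whose dual solution sets are much farther apart than the images are.

**Theorem 6.1.** *Suppose Assumption 1 holds and $n\ge3$. Put $d=\lfloor(n-1)/2\rfloor$ and $\beta=1/(2^{d+1}-2)$. Let $g\mapsto u^0(g)$ be a Lipschitz map with admissible values. There is $c>0$, depending also on its Lipschitz constant, such that for every sufficiently large $k$ some image satisfies*

$$\|x^k-x^*\|\ge ck^{-1/2-\beta},\qquad \operatorname{dist}(y^k,\mathcal Y^*)\ge ck^{-\beta}.$$

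*Proof.* *Step 1: two fields.* For $0<t\le1/8$, put $a_j=\frac14(4t)^{2^{|j-d|}}$ for $0\le j\le2d$. Define

$$w_{1j}=(a_j,\ a_{j-1}-a_j),\qquad w_{2j}=(-a_j,0)\qquad(1\le j\le2d),$$

and $w_p=0$ elsewhere. Let $\psi_{1j}=a_j$ for $1\le j\le2d$, and $\psi=0$ elsewhere. Then $w$ differs from $S\psi$ in two entries, each by $a_0=a_{2d}$ in modulus. Hence

$$\|A^\top w\|\le Ct^{2^d},\qquad w^{\rm h}_{1d}=t. \tag{23}$$

Let $y^{(1)}$ vanish outside the first row, and set

$$y^{(1)}_{1j}=\begin{cases}-(1,1)/\sqrt2,&1\le j\le d,\\ (1,0)-w_{1j},&d<j\le2d,\\ (0,-1),&2d<j\le n,\end{cases}\qquad y^{(2)}=y^{(1)}+w.$$

For $j\le d$ we have $a_{j-1}=4a_j^2$, so $|y^{(2)}_{1j}|^2\le1-\sqrt2a_{j-1}+2a_j^2\le1$. For $d<j\le2d$ we have $a_j=4a_{j-1}^2$, so $|y^{(1)}_{1j}|^2\le1-2a_j+2a_{j-1}^2\le1$. The other constraints clearly hold, so both fields lie in $\mathcal Y$.

*Step 2: one coordinate is rigid.* We claim that, with $C$ independent of $t$,

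$$\big|(y-y^{(i)})^{\rm h}_{1d}\big|\le C\|A^\top(y-y^{(i)})\|^{2^{-d}}\qquad(y\in\mathcal Y,\ i=1,2). \tag{24}$$

Write $f=y-y^{(i)}$, $\varepsilon=\|A^\top f\|$ and $h_j=f^{\rm h}_{1j}$, with $h_0=h_n=0$. By (3), $|\sigma_{1j}(f)-h_{j-1}|\le\varepsilon$.

For $i=1$ and $j\le d$, (4) gives $h_j^2\le\sqrt2\,\sigma_{1j}(f)\le\sqrt2(|h_{j-1}|+\varepsilon)$. Induction from $h_0=0$ proves (24).

For $i=2$ and $j>2d$, we have $f^{\rm v}_{1j}\ge0$, so $h_{j-1}\ge h_j-\varepsilon$. Thus $h_{2d}\ge-n\varepsilon$. For $d<j\le2d$, (4) gives $|f_{1j}|^2\le-2h_j$. It follows that $|h_{2d}|\le n\varepsilon$ and $|h_{j-1}|\le2|h_j|^{1/2}+\varepsilon$. Downward induction proves (24).

*Step 3: comparison of the runs.* Run Algorithm 1 on the two images $g^{(i)}=-\lambda^{-1}A^\top y^{(i)}$. By (9), (23) and the Lipschitz property of $u^0$, the two $k$-th iterates differ by at most $C\sqrt k\,t^{2^d}$. Take $t=\theta k^{-\beta}$, with the constant $\theta\le1/8$ so small that this difference is at most $t/2$.

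Since $w^{\rm h}_{1d}=t$, one of the two runs satisfies $|(y^k-y^{(i)})^{\rm h}_{1d}|\ge t/4$. For that image, (5) gives $x^*=0$, and (24) shows that this coordinate is constant on $\mathcal Y^*$. Hence $\operatorname{dist}(y^k,\mathcal Y^*)\ge t/4$. Applying (24) once more gives

$$\|\hat x(y^k)\|\ge ct^{2^d}\ge ck^{-1/2-\beta}.$$

Finally, $\|x^k-\hat x(y^k)\|\le Ck^{-1-\alpha}$ uniformly in the image, by (7) and Theorem 5.1. Since $\beta\le1/2$, this term is of smaller order, and the primal bound follows. ∎

## 7. Conclusion

For the ROF model on every grid with $2\le m\le n$, we found the best exponent in an error bound valid for all images. Under Assumption 1, it gives the exact worst-case orders $k^{-1/2-\alpha}$ and $k^{-\alpha}$ of the general primal-dual algorithm over images and admissible starting points. The linear rates of [13] therefore cannot be extended to all instances of that paper's first test problem.

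The results have three limits. We have not estimated how the constants depend on the grid, and on large grids the asymptotic regime may begin very late. The extremal images are degenerate, so the lower bounds do not conflict with fast convergence on typical images. Finally, for the particular start $(g,0)$, Theorems 5.1 and 6.1 show that the worst-case primal exponent tends to $1/2$ as $n\to\infty$, but they do not determine it on a fixed grid.
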